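# Herdability of Signed Trees by Inputs That Do Not Depend on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign conditions for herdability guarantee that a network can be driven into the positive orthant whatever its weights, but they allow the input to depend on the weights. In this paper we ask when one open-loop input works for all of them. We consider linear time-invariant systems whose matrix is the symmetric, zero-diagonal adjacency matrix of a signed tree, with any set of leaders. The tree is called *blindly herdable* if, for every interval $[a,b]\subset(0,\infty)$, one input herds all the weightings with magnitudes in $[a,b]$. We prove that this holds if and only if a greedy elimination of the followers succeeds. The elimination uses two distances from each leader: the usual one and a dual one, defined through maximum matchings. We also determine when, in discrete time, the herding time is bounded independently of $[a,b]$. For a single leader this happens exactly under the layer condition of De Pasquale and Valcher.

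## I. Introduction

In social and biological networks one often knows which interactions are cooperative and which are antagonistic, but has only rough bounds on their strengths. This motivates the study of herdability, the possibility of driving every state variable above a positive threshold, in terms of signs alone. However, knowing that each admissible network has a herding input does not tell us which input to apply. If the weights cannot be measured, the same input must serve all of them.

Steering a family of systems with one input is the subject of ensemble control [6], [7]. Approximating arbitrary targets requires each member of the family to be controllable. On a tree, this fails as soon as two follower leaves share a neighbor.

The literature on herdability, on the other hand, chooses the input after the weights. In [11] *sign herdability*, namely herdability for every choice of the magnitudes, is introduced and sufficient conditions are derived. In [12] sufficient conditions are expressed through walks. In [1] De Pasquale and Valcher give a greedy sufficient test on the controllability matrix. They also prove that an undirected tree with one leader is herdable under the *layer condition*: for each $k$, all edges between the vertices at distances $k$ and $k+1$ from the leader have the same sign. Necessary and sufficient conditions are obtained there for depth at most two, and clustering balanced graphs with several leaders are treated in [2]. In [9], [10] the question is whether some choice of the magnitudes gives a herdable system. To our knowledge, the existence of a common herding input has not been studied.

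We settle this question for undirected trees of any depth and with any set of leaders, when the magnitudes range over arbitrarily wide compact intervals of $(0,\infty)$. The greedy idea of [1] becomes an exact test if it is applied to the expansions of $(zI-A)^{-1}B$ at both $z=\infty$ and $z=0$. The main work is the proof of necessity. When the test fails, we obtain finitely many weightings, and a positive combination of their followers' states, that no input can affect.

In detail, Section II gives an algebraic criterion for general families of symmetric matrices. Section III introduces the test and proves its sufficiency, while Section IV proves its necessity. Section V deals with the herding time, and Section VI concludes the paper.

**Notation.** The canonical vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf x\gg0$ means that all entries of $\mathbf x$ are positive. The submatrix of $C$ with rows in $Y$ and columns in $S$ is $C[Y,S]$, and $C[Y]:=C[Y,Y]$. For a real symmetric $C$, we let $E_\lambda(C)$ be the orthogonal projector onto $\ker(\lambda I-C)$, and $f(C):=\sum_\lambda f(\lambda)E_\lambda(C)$.

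For a forest $F$, $\mu(F)$ is the size of a maximum matching, $F[U]$ is the subgraph induced by $U$, and $F-P$ is obtained by deleting the vertices of $P$. A *unit path* is the adjacency matrix of a path with weights $\pm1$. Its *sign* is the product of the weights.

## II. Joint herdability of general families of symmetric matrices

Throughout the paper $B=[\mathbf e_1\ \cdots\ \mathbf e_m]$. The vertices $1,\dots,m$ are the *leaders*, and the others are the *followers*. The system is either $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ or $\mathbf x(t+1)=A\mathbf x(t)+B\mathbf u(t)$.

**Definition 1.** A compact set $\mathcal K$ of real symmetric $n\times n$ matrices is *jointly herdable* if, for every $\mathbf x(0)$ and $h>0$, there are a time $t_f$ and an input, both independent of $A$, such that $\mathbf x(t_f)\ge h\mathbf 1$ for every $A\in\mathcal K$.

The following reduction to polynomials is of a kind that is standard in ensemble control [6].

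**Lemma 1.** *In continuous and in discrete time, $\mathcal K$ is jointly herdable if and only if there are real polynomials $p_1,\dots,p_m$ such that*
$$\sum_{\ell=1}^m p_\ell(A)\mathbf e_\ell\gg0\qquad\text{for all }A\in\mathcal K.\tag{1}$$
*Equivalently, (1) holds for some functions $p_\ell$ that are continuous on the union of the spectra of the matrices in $\mathcal K$. In discrete time, a given $t_f$ works for all $\mathbf x(0)$ and $h$ if and only if (1) holds with polynomials of degree less than $t_f$.*

*Proof.* By compactness, (1) survives small uniform perturbations of the $p_\ell$. Hence the two versions of (1) are equivalent, by Weierstrass' theorem. The free response is bounded on $\mathcal K$ and inputs can be rescaled, so joint herdability means that some forced response is strictly positive on $\mathcal K$.

In discrete time, the forced responses are the left-hand sides of (1) with $\deg p_\ell<t_f$. In continuous time they have the same form, with the continuous functions $\int_0^{t_f}e^{\lambda t}u_\ell(t_f-t)\,dt$ in place of $p_\ell(\lambda)$. These functions approximate every polynomial $p$ locally uniformly. Indeed, take $u_\ell(t_f-t)=p(-d/dt)g_\varepsilon(t)$, where $g_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$, integrate by parts, and let $\varepsilon\to0$. $\square$

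## III. A sufficient condition for blind herdability of an undirected tree with $m$ leaders

**Assumption 1.** $T$ is a signed tree on the vertices $1,\dots,n$, with $1\le m<n$. The set $\mathcal A$ consists of the real symmetric matrices with zero diagonal whose signed graph is $T$. Its subset $\mathcal A[a,b]$ consists of those whose edge weights have magnitudes in $[a,b]$.

**Definition 2.** $T$ is *blindly herdable* if $\mathcal A[a,b]$ is jointly herdable whenever $0<a\le b<\infty$.

Fix a proper two-coloring of $T$, and let $J$ be the diagonal matrix equal to $1$ on one color and to $-1$ on the other. Then $JAJ=-A$, and hence
$$E_{-\lambda}(A)=JE_\lambda(A)J.\tag{2}$$

Let $P_{\ell v}$ be the path between two distinct vertices $\ell$ and $v$. Denote its length by $d(\ell,v)$ and the product of its signs by $s(\ell,v)$. With $\omega:=\mu(T)-\mu(T-P_{\ell v})$, define the *dual distance* and the *dual sign* as
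$$d^*(\ell,v):=2\omega-d(\ell,v),\qquad s^*(\ell,v):=(-1)^\omega s(\ell,v).$$
The path contains a matching of size $\lceil d/2\rceil$, so $d^*\ge0$. Also, $d^*$ and $d$ have the same parity. The same definitions apply to two vertices in one component of a forest. Finally, set
$$N_0(A):=E_0(A),\qquad N_j(A):=-\sum_{\lambda\ne0}\lambda^{-j}E_\lambda(A)\quad(j\ge1).$$

**Lemma 2.** *Let $A$ be the adjacency matrix of a weighted forest $F$. Then $\operatorname{rank}A=2\mu(F)$. Moreover, for distinct $\ell,v$ in one component:*

*i) $[A^j]_{v\ell}$ is zero for $j<d(\ell,v)$, and has sign $s(\ell,v)$ for $j=d(\ell,v)$;*

*ii) $[N_j(A)]_{v\ell}$ is zero for $j<d^*(\ell,v)$, and has sign $s^*(\ell,v)$ for $j=d^*(\ell,v)$;*

*iii) both entries vanish when $j-d(\ell,v)$ is odd.*

*Proof.* Let $w_e$ be the weights and $|F|$ the number of vertices. Expanding determinants gives the standard identities (cf. [5])
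$$\varphi_F(z):=\det(zI-A)=\sum_{M\text{ matching}}(-1)^{|M|}z^{|F|-2|M|}\prod_{e\in M}w_e^2,\tag{3}$$
$$[(zI-A)^{-1}]_{v\ell}=\frac{\varphi_{F-P_{\ell v}}(z)}{\varphi_F(z)}\prod_{e\in P_{\ell v}}w_e.\tag{4}$$
The lowest term of (3) has degree $|F|-2\mu(F)$ and sign $(-1)^{\mu(F)}$. This gives the rank. It also shows that the lowest term of (4) at $z=0$ has degree $d^*-1$ and sign $s^*$. Since $(zI-A)^{-1}=\sum_{j\ge0}N_j(A)z^{j-1}$ near $0$, ii) follows. Statement i) follows by counting walks, and iii) from (2). $\square$

Given a set $\mathcal I$ of followers, its *nearest* and *dual nearest* vertices to a leader $\ell$ are those that minimize $d(\ell,\cdot)$ and $d^*(\ell,\cdot)$ on $\mathcal I$, respectively.

**Definition 3.** A nonempty set $\mathcal I$ of followers of one color is *blocking* if, for every leader $\ell$:

i) $s(\ell,\cdot)$ takes both values on the nearest vertices of $\mathcal I$ to $\ell$;

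ii) $s^*(\ell,\cdot)$ takes both values on the dual nearest vertices of $\mathcal I$ to $\ell$.

It is *half-blocking* if i) holds for every leader.

**Algorithm 1.** For each color, initialize $\mathcal I$ as the set of followers of that color. While $\mathcal I\neq\emptyset$ and one of the following rules applies, apply it.

- *Rule 1.* If, for some leader $\ell$, $s(\ell,\cdot)$ is constant on the nearest vertices of $\mathcal I$ to $\ell$, delete them from $\mathcal I$.
- *Rule 2.* If, for some leader $\ell$, $s^*(\ell,\cdot)$ is constant on the dual nearest vertices of $\mathcal I$ to $\ell$, delete them from $\mathcal I$.

The algorithm *succeeds* if both sets become empty.

If the algorithm fails, it stops at a blocking set. The matching number of a forest can be computed in linear time, and there are at most $n$ deletion steps, so $O(mn^2)$ operations suffice. The next proof uses the triangular argument behind Algorithm 1 of [1] and Lemma 3 of [11].

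**Proposition 3.** *Under Assumption 1, if Algorithm 1 succeeds, then $T$ is blindly herdable.*

*Proof.* Let $\mathcal I_1,\dots,\mathcal I_r$ be the deleted sets, in order. By Lemma 2, the $i$-th deletion provides a vector $\mathbf g_i(A)$, of the form $\pm A^j\mathbf e_\ell$ or $\pm N_j(A)\mathbf e_\ell$, that is positive on $\mathcal I_i$ and zero on all later sets, for every $A\in\mathcal A$. The same holds for the set $\mathcal I_0$ of leaders and $\mathbf g_0:=B\mathbf 1$.

The rank is constant on the compact set $\mathcal A[a,b]$, so the nonzero eigenvalues stay away from $0$. Hence $N_j(A)=f_j(A)$, where $f_j$ is independent of $A$ and continuous on the union of the spectra. In particular, the $\mathbf g_i$ are continuous.

Set $c_r=1$, and choose $c_{r-1},\dots,c_0$ successively, so large that $\sum_{k\ge i}c_k\mathbf g_k(A)$ is positive on $\mathcal I_i$ for all $A\in\mathcal A[a,b]$. Then $\sum_kc_k\mathbf g_k(A)\gg0$, and Lemma 1 applies. $\square$

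**Example 1.** Attach a leaf $i'$ to each vertex $i$ of the path $1,\dots,r$, and let $1$ be the only leader. The pair $(d,d^*)$ equals $(i-1,i+1)$ at the follower $i$, and $(i,i)$ at $i'$. List the followers of the two colors as $1',2,3',4,\dots$ and $2',3,4',5,\dots$. Using Rule 2 and Rule 1 alternately deletes them one at a time. Thus all $2^{2r-1}$ signings of this tree are blindly herdable, whereas only $2^r$ satisfy the layer condition.

## IV. Necessity of the condition

For a real symmetric matrix $C$, consider the entire function
$$H_C(\beta):=\sum_{\lambda>0}\lambda^\beta E_\lambda(C).$$
If $C_k\to C$, then $H_{C_k}\to H_C$ locally uniformly on $\operatorname{Re}\beta>0$. If the $C_k$ also have the same rank as $C$, their nonzero eigenvalues stay away from $0$, and the convergence is locally uniform on $\mathbb C$. In both cases the derivatives converge too.

We will show that a blocking set produces both signs at each real exponent $\beta$, and then combine the exponents by means of Pólya's theorem. The model for each exponent is a path.

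**Lemma 4.** *Let $Q$ be a unit path of length $q\ge1$ and sign $\sigma$, with ends $\ell,v$. Its characteristic polynomial $\varphi_q$ depends only on $q$ and has simple roots. At each root, $[E_\lambda(Q)]_{v\ell}=\sigma/\varphi_q'(\lambda)$. Moreover,*
$$[H_Q(\beta)]_{v\ell}=\sigma\,\gamma_q(\beta)\prod_{0<j<q,\ \ j\equiv q\ (\mathrm{mod}\ 2)}(\beta-j),$$
*where $\gamma_q$ depends only on $q$ and is smooth and positive on $\mathbb R$.*

*Proof.* The eigenvalues are $2\cos(\pi i/(q+2))$, $1\le i\le q+1$, and the projector entries are the residues of (4). Write $\varphi_q(z)=z^\delta\prod_{i=1}^r(z^2-x_i)$, with $\delta\in\{0,1\}$ and $x_i>0$. Then $[H_Q(\beta)]_{v\ell}$ is $\sigma/2$ times the divided difference of $x^{(\beta-\delta-1)/2}$ at $x_1,\dots,x_r$. By the Hermite–Genocchi formula, this divided difference is the integral of the $(r-1)$-th derivative against a positive measure on the convex hull of the $x_i$. Differentiating $r-1$ times produces the stated factors. $\square$

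Positive exponents will be handled by letting all weights outside a path tend to zero. For the other exponents we also let some weights tend to infinity.

Let $A\in\mathcal A$, and let $U$ be a vertex set with $\mu(T[U])=\mu(T)$. Partition $U$ into $Y$ and $S$, where $S$ is empty or $A[S]$ is nonsingular. We call
$$C:=A[Y]-A[Y,S]A[S]^{-1}A[S,Y]$$
a *reduction* of $T$. It satisfies $J[Y]CJ[Y]=-C$, so its nonzero entries join vertices of opposite colors. For every positive diagonal $D$, the matrix $DCD$ is also a reduction, as is seen by rescaling the rows and columns of $A$ indexed in $Y$. Matrices indexed by $Y$ are padded with zeros when necessary.

**Lemma 5.** *For every reduction $C$ there is a sequence $A_k\in\mathcal A$ such that, for every $v\in Y$ and every vertex $\ell$,*
$$[H_{A_k}(\beta)]_{v\ell}\to[H_C(\beta)]_{v\ell}\quad\text{locally uniformly on }\operatorname{Re}\beta<1/2.$$
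*If the least positive eigenvalue of $C$ is simple, so is that of $A_k$ for large $k$, and the corresponding projectors converge.*

*Proof.* Let $A_t:=D_tAD_t$, where the diagonal matrix $D_t$ equals $1$ on $Y$, $t$ on $S$, and $0$ outside $U$. Each $A_t$ is a limit of matrices in $\mathcal A$ and has the same rank as they do. By a diagonal argument, it suffices to prove the claims for $A_t$ as $t\to\infty$. We may then discard the vertices outside $U$.

Block inversion gives $(zI-A_t)^{-1}\to\operatorname{diag}\{(zI-C)^{-1},0\}$, locally uniformly off the spectrum of $C$. By contour integration, $|Y|$ eigenvalues of $A_t$ converge to those of $C$, together with their total spectral projectors. Since $A_t$ and $C$ have the same nullity, no nonzero eigenvalue tends to $0$.

As $t^{-2}A_t\to\operatorname{diag}\{0,A[S]\}$, the other $|S|$ eigenvalues have exact order $t^2$. A unit eigenvector $\psi$ for such an eigenvalue $\lambda$ satisfies $\lambda\psi_Y=A[Y]\psi_Y+tA[Y,S]\psi_S$, so $\psi_Y=O(1/t)$. These eigenvalues therefore contribute $O(t^{2\operatorname{Re}\beta-1})$ to $[H_{A_t}(\beta)]_{v\ell}$. $\square$

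The next lemma realizes the dual distance by a path, which need not be a path of $T$. When $T$ has a perfect matching, it is a shortest path in the inverse graph studied by Godsil [4].

**Lemma 6.** *Let $\ell\ne v$ and $q:=d^*(\ell,v)$.*

*a) If $q=0$, some reduction is a unit path $(\ell,y,v)$ of sign $-s^*(\ell,v)$, with $d^*(y,v)=1$.*

*b) If $q\ge1$, there is a unit path $Q$ from $\ell$ to $v$, of length $q$ and sign $-s^*(\ell,v)$, with the following properties.*

- *Its vertex $y$ at $j\ge1$ steps from $v$ satisfies $d^*(y,v)\le j$ and $d^*(y,v)\equiv j\pmod2$.*
- *If $q$ is odd, $Q^{-1}$ is a reduction.*
- *If $q$ is even, there are reductions $Q_\eta^{-1}$, $\eta>0$, with $Q_\eta\to\operatorname{diag}\{Q,0\}$ as $\eta\to0$. They are indexed by the vertices of $Q$ and by one further vertex $y_0$, whose color is opposite to that of $v$.*

*Proof.* Fix $A\in\mathcal A$. Write $P=P_{\ell v}=(v_0,\dots,v_d)$, with $v_0=\ell$ and $v_d=v$, and let $M$ be a maximum matching of $T-P$.

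a) Here $d$ is even and $\mu(T)=|M|+d/2$. Let $U$ consist of the vertices of $P$ and $M$, and set $y:=v_{d-1}$ and $Y:=\{\ell,y,v\}$. Then $\mu(T[U])=\mu(T)$, and $T[U\setminus Y]$ has a perfect matching, so we obtain a reduction $C$.

The values $d^*(\ell,v)$ and $s^*(\ell,v)$ are the same in $T[U]$ as in $T$. By Lemma 2, $\ker A[U]$ is spanned by one vector $\xi$, and $\xi_\ell\xi_v$ has sign $s^*(\ell,v)$. Thus $C$ has rank $2$ and $C\xi_Y=0$. In particular, $[C]_{y\ell}\xi_\ell+[C]_{yv}\xi_v=0$. It follows that $C$ is a weighted path of sign $-s^*(\ell,v)$, and a diagonal rescaling makes it a unit path. Finally, $M\cup\{v_1v_2,\dots,v_{d-1}v_d\}$ is a maximum matching containing $yv$, so $d^*(y,v)=1$.

b) We first find a matching that covers all vertices of $P$ and $M$. For odd $d$, add the perfect matching of $P$ to $M$.

For even $d$, the matching $M_0:=M\cup\{v_0v_1,\dots,v_{d-2}v_{d-1}\}$ is not maximum, because $q>0$. It therefore has an augmenting path $\Gamma$, which meets $P$ since $M$ is maximum in $T-P$. Traverse $\Gamma$ from the end that has the color of $v$. Whenever it reaches a vertex $v_i$ with $i$ odd, it continues along an edge of $M_0$, which lies in $P$. So its last vertex on $P$ is some $v_i$ with $i$ even. The path $v_d,v_{d-1},\dots,v_i$, followed by the rest of $\Gamma$, is then augmenting, and augmenting along it covers $v$.

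Augmentations never uncover a vertex. Hence there is a maximum matching of $T$ whose vertex set $U$ contains the vertices of $P$ and $M$. In the forest $F:=T[U]$, the values $d^*(\ell,v)$ and $s^*(\ell,v)$ are unchanged. For any other $y$ in the component of $v$ we have $d^*(y,v)\le d_F^*(y,v)$, with equal parities, because $\mu(T-P_{yv})\ge\mu(F-P_{yv})$.

Set $W:=A[U]^{-1}$. Its graph has the same components as $F$, and its edges join opposite colors. Take a shortest path from $y$ to $v$ in this graph, of length $j$. Let $D$ be positive diagonal, equal to $1$ on that path and very small elsewhere. Then $[(DWD)^i]_{vy}$ vanishes for $i<j$, and has the sign of the path for $i=j$. The inverse of $DWD$ has signed graph $F$, so Lemma 2 shows that $j=d_F^*(y,v)$ and that the path has sign $-s_F^*(y,v)$.

Now take a shortest path from $\ell$ to $v$ in the graph of $W$. It is induced, and rescaling it gives a unit path $Q$ with the required length, sign and first property. For the other two properties, recall that if $W[Y]$ is nonsingular, then so is $A[U\setminus Y]$, and $W[Y]^{-1}$ is the corresponding Schur complement, hence a reduction. For odd $q$, the matrix $Q$ is nonsingular, and we are done.

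For even $q$, let $Y_0$ be the set of the $q/2+1$ vertices of $Q$ having the color of $v$, and $Y_1$ the set of the other $q/2$. The rows of $W$ indexed in $Y_0$ are independent, and so are the columns of the bidiagonal matrix $W[Y_0,Y_1]$. Thus some vertex $y_0$, necessarily of the opposite color, makes $W[Y_0,Y_1\cup\{y_0\}]$ nonsingular. Then $W[Y_0\cup Y_1\cup\{y_0\}]$ is nonsingular. Rescale it so that the path becomes $Q$, and multiply row and column $y_0$ by $\eta$. This gives $Q_\eta$. $\square$

Now fix a blocking set $\mathcal I$. For each leader $\ell$, let $d_\ell$ and $d_\ell^*$ be the minima of $d(\ell,\cdot)$ and $d^*(\ell,\cdot)$ on $\mathcal I$. They have the same parity. Define
$$Z_\ell:=\{j\in\mathbb Z:\ -d_\ell^*<j<d_\ell,\ \ j\equiv d_\ell\ (\mathrm{mod}\ 2)\},\qquad \zeta_\ell(\alpha):=\prod_{j\in Z_\ell}\tanh(\alpha-j).$$
Let $A\in\mathcal A$, $v\in\mathcal I$ and $j\equiv d_\ell\pmod 2$. By (2), the number $2[H_A(j)]_{v\ell}$ equals $[A^j]_{v\ell}$ if $j>0$, and $-[N_{-j}(A)]_{v\ell}$ if $j\le0$. So $[H_A]_{v\ell}$ vanishes on $Z_\ell$, by Lemma 2. Consequently, the vector $\mathbf r_{A,v}(\alpha)\in\mathbb R^m$ with entries
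$$[\mathbf r_{A,v}(\alpha)]_\ell:=\frac{[H_A(\alpha)]_{v\ell}}{\zeta_\ell(\alpha)\operatorname{tr}H_A(\alpha)}\tag{5}$$
extends continuously to $\alpha\in[-\infty,+\infty]$. At $+\infty$ and $-\infty$, the matrix $H_A(\alpha)$ in (5) is replaced by the projector of the largest and of the least positive eigenvalue, respectively.

**Lemma 7.** *For every $\alpha\in[-\infty,+\infty]$ and every nonzero $\mathbf c\in\mathbb R^m$, there is $v\in\mathcal I$ such that $\mathbf c^\top\mathbf r_{A,v}(\alpha)<0$ on a nonempty open subset of $\mathcal A$.*

*Proof.* For finite $\alpha$, (5) is continuous in $A$. For infinite $\alpha$, it is continuous wherever the relevant eigenvalue is simple, as it will be below. So it suffices to find one such $A$. We omit the positive trace in (5) and denote the resulting entries by $h_\ell$. At a point of $Z_\ell$, the entry $h_\ell$ is a quotient of derivatives, so it also passes to locally uniform limits. Call a leader *active* if its entry in $\mathbf c$ is nonzero.

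*Case 1: $0<\alpha\le+\infty$.* Choose an active $\ell$ with $d_\ell$ minimal, and a nearest vertex $v\in\mathcal I$ to $\ell$. No other active leader lies on $P_{\ell v}$. Give the edges of this path magnitude $1$, and let all other weights tend to $0$. The entries of the other active leaders tend to $0$.

The positive elements of $Z_\ell$ are exactly the zeros in Lemma 4 for $q=d_\ell$. Hence $h_\ell$ tends to $s(\ell,v)$ times a nonzero number that does not depend on $v$. By Definition 3 i), we can choose $v$ so that the limit of $c_\ell h_\ell$ is negative.

*Case 2: $-\infty\le\alpha\le0$.* Set $q_\ell:=d_\ell^*$ if $d_\ell^*\ge1$, and $q_\ell:=2$ if $d_\ell^*=0$. Choose an active $\ell$ with $q_\ell$ minimal, and a dual nearest vertex $v\in\mathcal I$ to $\ell$. Lemma 6 provides a unit path of length $q_\ell$. A leader $y$ in its interior, at $j$ steps from $v$, has $q_y\le j<q_\ell$, and so is inactive.

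By Lemma 5, it suffices to obtain the strict inequality with a reduction $C$ in place of $A$, where $C$ has a simple least positive eigenvalue if $\alpha=-\infty$. Leaders that do not index $C$ contribute zero. By Definition 3 ii), both values of $s^*(\ell,v)$ are available. There are three possibilities.

- *$d_\ell^*=0$.* Take the path $C$ of length $2$ in Lemma 6 a). It has one positive eigenvalue, $[H_C]_{v\ell}$ has no real zeros, and $Z_\ell$ has no nonpositive elements. Thus $h_\ell$ is $s^*(\ell,v)$ times a nonzero number independent of $v$, and we conclude as in Case 1.

- *$d_\ell^*$ is odd.* Take $C=Q^{-1}$, so that $H_C(\beta)=H_Q(-\beta)$. By Lemma 4, the real zeros of $[H_C]_{v\ell}$ are simple and are exactly the nonpositive elements of $Z_\ell$. The least positive eigenvalue of $C$ corresponds to the largest one of $Q$. The same conclusion follows.

- *$d_\ell^*$ is even and positive.* Take $C=Q_\eta^{-1}$ and let $\eta\to0$. If $\alpha<0$, then $H_C(\beta)\to H_Q(-\beta)$ on $\operatorname{Re}\beta<0$, and the projector of the largest eigenvalue of $Q_\eta$ converges. The negative elements of $Z_\ell$ are again exactly the real zeros of the limit's $(v,\ell)$ entry, and the previous argument applies for small $\eta$.

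It remains to treat $\alpha=0$ in the third possibility. Then $0\in Z_\ell$, and
$$h_\ell=-\frac1{\zeta_\ell'(0)}\sum_{\lambda>0}[E_\lambda(Q_\eta)]_{v\ell}\,\log\lambda .$$
The matrix $Q_\eta$ is nonsingular with symmetric spectrum, and its limit has nullity $2$. So exactly one positive eigenvalue $\lambda_\eta$ tends to $0$. The projectors of $\lambda_\eta$ and $-\lambda_\eta$ have equal $(v,\ell)$ entries, and their sum tends to the projector onto the kernel of the limit. By Lemma 4,
$$[E_{\lambda_\eta}(Q_\eta)]_{v\ell}\to-\frac{s^*(\ell,v)}{2\varphi_{q_\ell}'(0)}\ne0 .$$
The other terms of the sum stay bounded, so $c_\ell h_\ell\to-\infty$ for a suitable $v$. The only other active leader that can contribute is $y_0$. Its set $Z_{y_0}$ consists of odd integers, and $H_C(0)$ is an orthogonal projector, so $h_{y_0}$ stays bounded. $\square$

We can now prove the main result.

**Theorem 8.** *Under Assumption 1, in continuous and in discrete time, the following are equivalent:*

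*a) $T$ is blindly herdable;*

*b) every finite subset of $\mathcal A$ is jointly herdable;*

*c) there is no blocking set;*

*d) Algorithm 1 succeeds.*

*Proof.* We already know that c) $\Rightarrow$ d) $\Rightarrow$ a) $\Rightarrow$ b), whatever the order of the deletions. Suppose that $\mathcal I$ is blocking. We show that b) fails.

*Step 1: commensurable spectra.* The matrices whose positive eigenvalues are all rational powers of $2$ are dense in $\mathcal A$. To see this, consider the polynomial map from the edge magnitudes to the $\mu(T)$ nontrivial coefficients of (3). Give distinct positive magnitudes to the edges of a maximum matching, and magnitude zero to the others. The Jacobian has rank $\mu(T)$ at this point, since on these edges the map consists, up to signs, of the elementary symmetric functions of the squared magnitudes. The map is therefore a submersion on a dense open set. There, every small real perturbation of the positive eigenvalues is attained by nearby weights.

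*Step 2: finitely many matrices.* For each $\alpha\in[-\infty,+\infty]$ and each unit vector $\mathbf c$, Lemma 7 gives a matrix $A$ as in Step 1 and a vertex $v\in\mathcal I$ with $\mathbf c^\top\mathbf r_{A,v}(\alpha)<0$. The inequality persists near $(\alpha,\mathbf c)$. By compactness, there are pairs $(A_i,v_i)$, $1\le i\le\nu$, such that
$$\min_i\ \mathbf c^\top\mathbf r_{A_i,v_i}(\alpha)<0\qquad\text{for all }\alpha\in[-\infty,+\infty],\ \mathbf c\ne0.\tag{6}$$
All positive eigenvalues of the $A_i$ are integer powers of one number $\theta>1$. Since (5) is invariant under positive scaling of $A$, we may assume that the least positive eigenvalue of $A_i$ is $1$. Let $\theta^{n_i}$ be the largest one.

*Step 3: polynomials.* With $x=\theta^\alpha$, we have
$$[H_{A_i}(\alpha)]_{v_i\ell}=R_{\ell i}(x):=\sum_{j=0}^{n_i}[E_{\theta^j}(A_i)]_{v_i\ell}\,x^j .$$
This polynomial is divisible by $z_\ell(x):=\prod_{j\in Z_\ell}(x-\theta^j)$. Hence
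$$[\Phi(\tau)]_{\ell i}:=\frac{(1+x)^{|Z_\ell|}}{z_\ell(x)}\cdot\frac{R_{\ell i}(x)}{(1+x)^{n_i}}$$
is a polynomial in $\tau=x/(1+x)\in[0,1]$. It is obtained by multiplying $[\mathbf r_{A_i,v_i}(\alpha)]_\ell$ by the two factors
$$\frac{\zeta_\ell(\alpha)(1+x)^{|Z_\ell|}}{z_\ell(x)}\qquad\text{and}\qquad\frac{\operatorname{tr}H_{A_i}(\alpha)}{(1+x)^{n_i}}.$$
Both extend to positive continuous functions on $[-\infty,+\infty]$. The first is independent of $i$, and the second of $\ell$. By (6), the row $\mathbf c^\top\Phi(\tau)$ has a negative entry for every $\mathbf c\ne0$ and every $\tau\in[0,1]$.

Lemma 12, below, gives polynomials $g_i$, positive on $[0,1]$, with $\sum_i[\Phi]_{\ell i}g_i=0$ for every $\ell$. Pólya's theorem [8], in one variable, states that if a polynomial $g$ is positive on $[0,1]$, then $(1+x)^Kg(x/(1+x))$ is a polynomial with positive coefficients for every large integer $K$. Thus, for large $K$, the polynomials
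$$\rho_i(x):=(1+x)^{K-n_i}g_i\Big(\frac x{1+x}\Big)=\sum_k\rho_{ik}x^k$$
have positive coefficients, and $\sum_i\rho_iR_{\ell i}=0$ for every leader $\ell$.

*Step 4: the obstruction.* Comparing coefficients in the last identity gives
$$\sum_{i,k}\rho_{ik}\,[E_\lambda(\theta^kA_i)]_{v_i\ell}=0$$
for every $\lambda>0$. The same holds for $\lambda<0$, by (2), since all $v_i$ have the same color. It then holds for $\lambda=0$, since the projectors sum to the identity and $v_i\ne\ell$. Therefore, for all polynomials $p_1,\dots,p_m$,
$$\sum_{i,k}\rho_{ik}\,\mathbf e_{v_i}^\top\sum_{\ell=1}^mp_\ell(\theta^kA_i)\mathbf e_\ell=0 .$$
So (1) cannot hold on the finite set of the matrices $\theta^kA_i\in\mathcal A$. $\square$

**Remark 9.** A blocking set remains blocking if we keep only two pairs of vertices for each leader, witnessing i) and ii). Hence failure is always certified by at most $4m$ followers.

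Blind herdability implies sign herdability. The converse is false.

**Example 2.** Consider the path $2,1,3,4,5$, with leader $1$, in which only the edge $\{1,3\}$ is negative. For any magnitudes, the controllable subspace contains $\mathbf e_1$ and $A^2\mathbf e_1$, hence $\mathbf e_4$. It therefore contains $\mathbf e_1+\mathbf e_4+A\mathbf e_1+tA\mathbf e_4$, which is strictly positive for large $t$. So the tree is sign herdable.

However, the vertices $2$ and $3$ both have $d=d^*=1$, with opposite signs and opposite dual signs, so $\{2,3\}$ is blocking. Here two weightings already have no common input. Let the squared magnitudes along the path be $(1,1,1,1)$ in the first and $(\frac12,\frac56,\frac23,2)$ in the second. By (4), the transfer function to vertex $2$ in the first network is
$$\frac{z^2-2}{(z^2-1)(z^2-3)},$$
and the one to vertex $3$ in the second is $-\sqrt{5/6}$ times this function. Starting from rest, no input makes both states positive.

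## V. Herding time of discrete-time systems

For $\kappa\ge1$, let $t(\kappa)$ be the least final time that works for $\mathcal A[a,\kappa a]$, for all $\mathbf x(0)$ and $h$, in discrete time. Set $t(\kappa)=\infty$ if there is none. By Lemma 1, $t(\kappa)$ is independent of $a$ and nondecreasing. It is bounded precisely when Rule 2 is not needed.

**Proposition 10.** *Under Assumption 1, if there is no half-blocking set, then $t(\kappa)\le1+\operatorname{diam}T$ for all $\kappa$. Otherwise, $t(\kappa)\to\infty$ as $\kappa\to\infty$.*

*Proof.* If there is no half-blocking set, Rule 1 alone deletes all followers. The proof of Proposition 3 then uses only powers $A^j$ with $j\le\operatorname{diam}T$.

Now let $\mathcal I$ be half-blocking, define $d_\ell$ as before, and suppose that $t(\kappa)$ is bounded. For each positive integer $k$, choose polynomials of uniformly bounded degree that satisfy (1) on $\mathcal A[1/k,k]$. Remove from $p_\ell$ the monomials $z^j$ with $j<d_\ell$ or $j\not\equiv d_\ell\pmod2$. This does not affect the entries indexed in $\mathcal I$, so some coefficient remains nonzero. Normalize the coefficients and pass to a convergent subsequence. We obtain polynomials $p_\ell$, not all zero, with
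$$\sum_\ell[p_\ell(A)]_{v\ell}\ge0$$
for every $v\in\mathcal I$ and every $A$ in the closure of $\mathcal A$.

Among the leaders with $p_\ell\ne0$, choose one with $d_\ell$ minimal, and write $p_\ell(z)=\sum_jc_jz^j$. Let $v$ be a nearest vertex of $\mathcal I$ to $\ell$. Give the edges of $P_{\ell v}$ magnitude $\varepsilon$, and all other edges weight $0$. No other leader with a nonzero polynomial lies on this path, so the inequality becomes
$$s(\ell,v)\sum_jc_jw_j\varepsilon^j\ge0\qquad\text{for all }\varepsilon>0.$$
Here $w_j$ is the number of walks of length $j$ between the ends of a path of length $d_\ell$, which is positive for all the retained $j$. Both values of $s(\ell,v)$ occur, so the sum vanishes identically. Hence $p_\ell=0$, a contradiction. $\square$

The sufficient condition in Proposition 11 of [1] thus characterizes a stronger property than herdability.

**Corollary 11.** *Under Assumption 1, with a single leader, $t(\kappa)$ is bounded if and only if the layer condition holds.*

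*Proof.* The layer condition says that $s(1,\cdot)$ is constant on each set of followers at a given distance from the leader. If this holds, no set is half-blocking. If it fails, a layer on which $s(1,\cdot)$ takes both values is half-blocking. $\square$

## VI. Conclusions

We have characterized the undirected signed trees, with any set of leaders, that can be herded by an open-loop input depending only on the signs and on arbitrary positive lower and upper bounds on the magnitudes. The test takes $O(mn^2)$ operations. In discrete time, ordinary distances alone decide whether the herding time is bounded independently of these bounds.

For one prescribed interval $[a,b]$ our condition is sufficient, and we have not characterized that case. The growth rate of $t(\kappa)$ also remains open, as does the case of graphs with cycles, where the rank may depend on the weights.

## Technical lemma

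The following is an elementary one-variable form of the local-to-global principle of Einsiedler, Mouat and Tuncel [3]. We include a proof for completeness.

**Lemma 12.** *Let $\Phi(\tau)$ be a real $m\times\nu$ polynomial matrix. Suppose that $\mathbf c^\top\Phi(\tau)$ has a negative entry for every $\mathbf c\ne0$ and every $\tau\in[0,1]$. Then there is a polynomial vector $\mathbf g$ with $\Phi\mathbf g=0$ and $\mathbf g(\tau)\gg0$ on $[0,1]$.*

*Proof.* On $[0,1]$, the matrix $\Phi(\tau)$ has full row rank and, by Stiemke's theorem of the alternative, its kernel contains a strictly positive vector. The polynomial matrix
$$\Pi:=\det(\Phi\Phi^\top)I-\Phi^\top\operatorname{adj}(\Phi\Phi^\top)\Phi$$
is, at each such point, a positive multiple of the orthogonal projector onto this kernel. Hence every point of $[0,1]$ has a neighborhood on which $\Pi(\tau)\mathbf w\gg0$ for some constant vector $\mathbf w$. A partition of unity gives a continuous $\mathbf w(\tau)$ with $\Pi(\tau)\mathbf w(\tau)\gg0$ on $[0,1]$. By Weierstrass' theorem, $\mathbf w$ can be taken polynomial. Set $\mathbf g:=\Pi\mathbf w$. $\square$
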